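# Identification of the Distribution of Random Parameters in Discrete Time Parabolic Systems from the Mean Output: Switched and Nonlinear Boundary Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniqueness theory is developed for the distribution of the random parameters in a dynamical system when only the population mean of one sampled scalar output is observed. The parameters may be functions, and their distribution need have no density or parametric form. The systems are assumed uniformly smooth and stable, with a simple slowest mode that is excited and observed. If the way inputs amplify this mode determines an individual's input-output map, then the mean output determines the distribution of these maps.

Two applications are given, both with uniformly bounded and elliptic measurable coefficients. For symmetric diffusion equations in any dimension, with positive input and output operators, switching a Robin coefficient among finitely many suitable profiles reduces the population problem to a deterministic inverse boundary value problem. For a one dimensional transdermal model, no switching is needed if the surface flux law is $C^3$, uniformly increasing, and nonlinear on the operating range. The mean output then determines exactly the gain-weighted joint distribution of the diffusivity profile and the normalized flux law. Both conclusions can fail for a fixed linear boundary condition. One infinite record suffices. On compact identifiable parameter sets, Galerkin least squares estimation with randomized inputs is strongly consistent.

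*Keywords*: Distribution estimation, Identifiability, Random parameters, Aggregate data, Parabolic systems, Switched systems.

## 1. Introduction

A transdermal alcohol biosensor sees blood alcohol only after it has diffused through the skin, and the skin differs from one wearer to the next. A population model accounts for this by making the coefficients of a diffusion equation random. Their distribution is fit to pooled data and then used to attach credible bands to predictions for individuals. The bands are meaningful only if the pooled data determine how individuals vary.

Sirlanci, Luczak and Rosen [16] developed an approximation theory for this procedure. They fit a parameterized density to the mean output of a sampled abstract parabolic system and prove subsequential convergence of the Galerkin estimates. Their consistency theorem assumes, in its hypothesis (e), that the true distribution is the only one that fits the mean. They close by proposing to estimate general probability measures. The Prohorov metric framework [3] addresses existence and approximation at that level of generality. The question here is whether the mean output determines the measure.

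For linear time invariant systems it need not. In Example 6.4, an equal mixture of two homogeneous media has, for every input, exactly the mean output of one layered medium. The data cannot even decide whether the population varies.

We show that this loss of information disappears under either of two small changes to the model. In both cases the distribution is an arbitrary Borel probability measure on a class of coefficients with uniform bounds.

The first change is to switch the evaporation (Robin) coefficient at the sampling instants. For the one dimensional model, two levels suffice, and both may be unknown and random. The mean output determines their joint distribution with a merely measurable diffusivity profile. In dimension $d$, for symmetric diffusion with positive input and output operators, $d+2$ known profiles suffice. The distribution is then determined whenever each individual is determined by its full local boundary response (Theorem 3.1).

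The second change is to let the surface flux be nonlinear, as it is when a sensor reaction saturates. In one dimension, any $C^3$ uniformly increasing law will do, provided it is not linear on the operating range. The law may itself be unknown and random. The only remaining ambiguity is that an output gain is seen through its conditional mean (Theorem 4.1).

Both results follow from Theorem 2.1, which concerns general nonlinear discrete time systems. It reduces uniqueness among all measures to a deterministic condition on pairs of individuals.

The closest earlier results known to us concern finitely many parameters. Chen [8] recovers the population density of an ensemble of Bloch equations from an integrated output. Cârstea [7] exhibits an obstruction to recovering a general random potential from averaged data. He proves uniqueness from the whole averaged Green's operator for certain finite dimensional affine families. For the dual control problem, Chen [9] shows that real-analytic finite dimensional linear ensembles are never $L^2$-controllable over parameter domains of dimension two or more. We know of no published result that recovers an arbitrary distribution of a coefficient function from a scalar mean output.

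The proofs draw on four known ideas.

1. Mixtures can be separated by their slowest exponential, as in Teicher [18].
2. Noncommuting dynamics can generate products of parameters, to which polynomial approximation applies [1, 8, 14]. We obtain the products by compressing to one mode, a device familiar from noncommutative Stone–Weierstrass theory [11].
3. A nonlinear system has an asymptotic amplitude along its slowest mode, the isostable coordinate of [15].
4. Higher order variations of a nonlinear equation contain information that its linearization lacks [13].

Section 2 proves the abstract theorem. Sections 3 and 4 treat switching and nonlinear flux. Section 5 proves consistency, Section 6 gives examples and counterexamples, and Section 7 records what remains open.

Throughout, $\mathbb E[\,\cdot\,\|\pi]$ denotes expectation under $\pi$. We use Blackwell's theorem [4] in the following form. If $f_1,f_2,\dots$ are Borel functions on a standard Borel space, then every Borel function that is constant on their joint level sets is measurable with respect to $\sigma(f_1,f_2,\dots)$.

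## 2. Identifiability of Random Discrete Time Dynamical Systems

Let $Q$ be a standard Borel space and $X$ a real Banach space. Let $U$ be a countable set of input values, containing a rest value $0$. For $q\in Q$ consider

$$x_{j+1}=F_{u_j}(x_j;q),\qquad x_0=0,\qquad y_j=c(q)x_j, \tag{2.1}$$

where $c(q)\in X^*$. A *word* is a finite, possibly empty, sequence $w=u_0\cdots u_{n-1}$ of input values. Usually suppressing $q$, we write

$$F_w=F_{u_{n-1}}\circ\cdots\circ F_{u_0},\qquad x_w=F_w(0),\qquad y(w)=cx_w .$$

Juxtaposition denotes concatenation, and $0^n$ is a rest of length $n$. The *input-output map* of $q$ is $w\mapsto y(w;q)$. The *mean output* of $\pi$ is $w\mapsto\mathbb E[y(w)\|\pi]$. Let $\mathcal Y$ be the $\sigma$-algebra on $Q$ generated by the functions $y(w)$.

We assume the following, with $M\ge1$ and $\theta\in(0,1)$ independent of $q$ and $u$.

**i. Smoothness.** Each $F_u$ is $C^1$, its derivative $F_u'$ is bounded by $M$ and $M$-Lipschitz, and $\|c\|\le M$.

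**ii. Stability.** $\|x_w\|\le M$ for all $w$, and $\|F_0^n(x)\|\le M\theta^n\|x\|$ for all $x$ and $n$.

**iii. Simple slowest mode.** Let $T=F_0'(0)$. There are $\rho\in[M^{-1},\theta]$, $\varphi\in X$ and $\varphi^*\in X^*$, depending on $q$, such that $\|\varphi\|,\|\varphi^*\|\le M$, $\varphi^*\varphi=1$, and

$$\|\rho^{-n}T^n-\varphi\otimes\varphi^*\|\le M\theta^n,\qquad n\ge0 .$$

**iv. Measurability.** Each $y(w;\cdot)$ is Borel.

Set $\vartheta=\sqrt\theta$. In this section, constants in $O(\cdot)$ may depend on the fixed words involved and on a bound for $\|x\|$, but not on $n$ or $q$.

**Lemma 2.1.** *There is a continuous map $\ell:X\to X^*$, with $\ell(0)=\varphi^*$ and $\ell(x)=O(1)$, such that*

$$\rho^{-n}(F_0^n)'(x)=\varphi\otimes\ell(x)+O(\vartheta^n),\qquad \rho^{-n}F_0^n(x)=\psi(x)\varphi+O(\vartheta^n), \tag{2.2}$$

*where $\psi(x)=\int_0^1\ell(sx)x\,ds$.*

*Proof.* Put $B_n=\rho^{-n}(F_0^n)'(x)$ and $E_j=\rho^{-1}\big(F_0'(F_0^j(x))-T\big)$. Then $\|E_j\|\le M^3\theta^j\|x\|$, and

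$$B_n=(T/\rho)^n+\sum_{j<n}(T/\rho)^{n-1-j}E_jB_j .$$

The powers of $T/\rho$ are bounded, so the discrete Gronwall inequality gives $B_n=O(1)$. Replacing these powers by $\varphi\otimes\varphi^*$ and extending the sum to infinity produces an error $O((n+1)\theta^n)$. This proves the first formula, with $\ell(x)=\varphi^*(I+\sum_jE_jB_j)$. The series converges uniformly on bounded sets, so $\ell$ is continuous. Since $F_0(0)=0$, the second formula follows by integrating the first along the segment from $0$ to $x$. ∎

Define the *transmission coefficient* of a word by

$$D(w)=\ell(x_w)F_w'(0)\varphi . \tag{2.3}$$

It is the factor by which $w$ multiplies an infinitesimal amount of slowest mode present beforehand. Our last two assumptions are these.

**v. Excitation and observation.** For each $q$, we have $c\varphi\ne0$, and $\psi(x_w)\neq0$ for some $w$.

**vi. Separation.** If $D(w;q)=D(w;\tilde q)$ for all $w$, then $y(w;q)=y(w;\tilde q)$ for all $w$.

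For a linear time invariant system, $D(w)=\rho^n$ for every word of length $n$. Assumption (vi) then requires a single number to determine the individual. With switching or nonlinearity, $D$ can encode whole functions.

**Lemma 2.2.** *Assume (i)–(v), and put $Z(w,w')=\psi(x_w)\,cF_{w'}'(0)\varphi$. For all words $w,w',w''$,*

$$y(w0^nw')=y(w')+\rho^nZ(w,w')+O((\vartheta\rho)^n), \tag{2.4}$$

$$Z(w,w''0^nw')=\rho^nD(w'')Z(w,w')+O((\vartheta\rho)^n). \tag{2.5}$$

*The functions $\rho$, $Z(w,w')$ and $D(w)$ are bounded and $\mathcal Y$-measurable.*

*Proof.* Expand $cF_{w'}$ about $0$ and evaluate it at $F_0^n(x_w)$, using (2.2). The Taylor remainder is $O(\rho^{2n})$, and $\rho\le\vartheta$. This gives (2.4). For (2.5), apply (2.2) to the first two factors in

$$F_{w''0^nw'}'(0)=F_{w'}'\big(F_0^n(x_{w''})\big)\,(F_0^n)'(x_{w''})\,F_{w''}'(0).$$

Boundedness follows from (i)–(iii) and Lemma 2.1.

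By (v), the countably many sets $\{Z(w,\emptyset)\ne0\}$ cover $Q$. Hence (2.4) gives $\rho=\sup_w\limsup_n|y(w0^n)|^{1/n}$, which is $\mathcal Y$-measurable. Formula (2.4) then exhibits $Z(w,w')$ as a limit of $\mathcal Y$-measurable functions. Formula (2.5) does the same for $D(w'')Z(w,\emptyset)$. Dividing on the sets of the cover shows that $D(w'')$ is $\mathcal Y$-measurable. ∎

The next fact is classical.

**Lemma 2.3.** *Let $0<r<1$. If a finite signed measure $\nu$ on $[0,1]$ satisfies $\int t^nd\nu=O(r^n)$, then $\nu$ vanishes on $(r,1]$.*

*Proof.* For $|z|>1$, we have $\int(z-t)^{-1}d\nu(t)=\sum_nz^{-n-1}\int t^nd\nu$. The series is holomorphic for $|z|>r$. Thus the Cauchy transform of $\nu$ continues holomorphically across $(r,\infty)$, and Stieltjes inversion gives the claim. ∎

**Theorem 2.1.** *Assume (i)–(vi), and let $\mu$ be a finite signed Borel measure on $Q$. Then $\int y(w)\,d\mu=0$ for every word $w$ if and only if $\mu$ vanishes on $\mathcal Y$.*

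*In particular, two probability measures have the same mean output if and only if they give the individual input-output map the same distribution. If distinct parameters have distinct input-output maps, the two measures are then equal.*

*Proof.* Sufficiency is clear, and the last assertion follows from the first by Blackwell's theorem. For necessity, note that Lemma 2.2, (vi) and Blackwell's theorem give

$$\mathcal Y=\sigma\big(D(w):w\text{ a word}\big). \tag{2.6}$$

From now on regard $\mu$ as a measure on $\mathcal Y$, with total variation $|\mu|$, and suppose $\mu\neq0$. Let $\rho_*$ be the $|\mu|$-essential supremum of $\rho$. Put $r=\vartheta\rho_*$ and $E=\{\rho>r\}$. Then $|\mu|(E)>0$, and the remainders in (2.4) and (2.5) are $O(r^n)$ almost everywhere.

We claim that, for all $k\ge0$ and all words,

$$\int_E D(w_1)\cdots D(w_k)\,Z(w,w')\,d\mu=0 . \tag{2.7}$$

Integrating (2.4) gives $\int\rho^nZ(w,w')\,d\mu=O(r^n)$. Lemma 2.3, applied to the image of $Z(w,w')\mu$ under $\rho$, proves (2.7) for $k=0$.

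Suppose (2.7) holds for $k$. Replace $w'$ by $w_{k+1}0^nw'$ and use (2.5). This gives

$$\int_E\rho^nD(w_1)\cdots D(w_{k+1})\,Z(w,w')\,d\mu=O(r^n),$$

and Lemma 2.3 proves (2.7) for $k+1$. The number $r$ does not depend on the words, so the same set $E$ serves at every step.

Now take $w'=\emptyset$. The measure $1_EZ(w,\emptyset)\mu$ annihilates every polynomial in the bounded functions $D(\cdot)$. By (2.6) and the functional monotone class theorem, it is zero. Its density is $\mathcal Y$-measurable, so $Z(w,\emptyset)=0$ almost everywhere on $E$. This holds for each of the countably many words $w$. Assumption (v) then forces $|\mu|(E)=0$, a contradiction. ∎

As with universal inputs in realization theory [17], all the words can be tested in one experiment.

**Corollary 2.1.** *Assume (i), (ii) and (iv). Let $u_0,u_1,\dots$ contain every word as a consecutive block. Then the single record $\mathbb E[y_j\|\pi]$, $j\ge0$, determines the mean output of $\pi$.*

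*Proof.* Given $w$ and $n$, some initial segment of the sequence has the form $w_n0^nw$. By (i) and (ii), $y(w_n0^nw)=y(w)+O(\theta^n)$, uniformly in $q$ and $w_n$. ∎

An i.i.d. sequence that gives positive probability to every input value has the required property almost surely.

## 3. Parabolic Systems with a Switched Boundary Condition

Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain. Put $H=L^2(\Omega)$ and $V=H^1(\Omega)$, and let $\Gamma$ be a nonempty relatively open part of $\partial\Omega$. When $d=1$, boundary integrals are sums over endpoints.

Fix bounded nonnegative Borel profiles $\omega_0=0$, $\omega_1=1$, $\omega_2,\dots,\omega_r$ that separate the points of $\Gamma$. If $\Gamma$ is one point, $r=1$ suffices. In general one may use the shifted coordinate functions, with $r=d+1$, or a single Borel injection, with $r=2$. Regime $i$ is described by the form

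$$\mathfrak a_i(v,v')=\int_\Omega(a\nabla v\cdot\nabla v'+\sigma vv')+\int_{\partial\Omega}\beta vv'+\kappa\int_\Gamma\omega_ivv' . \tag{3.1}$$

The coefficients $a,\sigma,\beta$, the number $\kappa$, and the input and output functionals $b,c$ are Borel functions of $q\in Q$. They take values in the respective $L^1$ spaces, in $\mathbb R$, and in $V^*$. For a fixed $K$ we assume:

- The matrix $a$ is symmetric with $K^{-1}I\le a\le KI$. Also $0\le\sigma,\beta\le K$ and $0<\kappa\le K$.
- $\mathfrak a_0(v,v)\ge K^{-1}\|v\|_V^2$ for all $v\in V$.
- The functionals $b$ and $c$ are nonzero and have norm at most $K$. Each has the form $v\mapsto\int_\Omega f_1v+\int_{\partial\Omega}f_2v$, with nonnegative square integrable $f_1,f_2$.

### 3.1 The Discrete Time Formulation

On each sampling interval of length $\tau$, choose a regime $i$ and an input $u\in\{0,1\}$, and solve

$$\langle\dot x,v\rangle+\mathfrak a_i(x,v)=u\langle b,v\rangle,\qquad v\in V.$$

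Let $A_i$ be the positive operator associated with $\mathfrak a_i$, and put $T_i=e^{-\tau A_i}$. We obtain (2.1) with $X=V$, rest value $(0,0)$, and

$$F_{(i,u)}(x)=T_ix+u(I-T_i)A_i^{-1}b . \tag{3.2}$$

The coefficient class is not compact in $L^1$, so we prove directly that the spectral gap is uniform.

**Lemma 3.1.** *The first two eigenvalues of $A_0$ satisfy $\lambda_2-\lambda_1\ge\delta(\Omega,K)>0$. The first normalized eigenfunction $\varphi$ can be chosen positive almost everywhere in $\Omega$ and on $\partial\Omega$.*

*Proof.* The Rayleigh principle allows us to take $\varphi\ge0$. Testing its equation with $1/(\varphi+\varepsilon)$ gives

$$\|\nabla\log(\varphi+\varepsilon)\|_{L^2}\le C(\Omega,K),\qquad 0<\varepsilon\le1. \tag{3.3}$$

Let $f\in V$ be any nonzero nonnegative function satisfying (3.3). The functions $\log(f+\varepsilon)$ are uniformly bounded on some set of positive measure. By Poincaré's inequality they are bounded in $V$. Hence $f$ and its trace are positive almost everywhere, and $\nabla f/f\in L^2$. This proves the second assertion.

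For bounded $v\in V$, test the equation for $\varphi$ with $v^2/(\varphi+\varepsilon)$. Completing the square and using Fatou's lemma gives Picone's inequality

$$K^{-1}\int_\Omega|\nabla v-v\nabla\varphi/\varphi|^2\le\mathfrak a_0(v,v)-\lambda_1\|v\|_H^2 .$$

It extends to all $v\in V$ by truncation. A normalized second eigenfunction $\chi\perp\varphi$ therefore satisfies

$$\|\varphi\nabla\chi-\chi\nabla\varphi\|_{L^1}^2\le K(\lambda_2-\lambda_1).$$

Suppose the gap tends to zero along a sequence of coefficients. By the min-max principle, $\varphi$ and $\chi$ remain bounded in $V$. A subsequence converges, weakly in $V$ and strongly in $H$, to an orthonormal pair $f,g$. The function $f\ge0$ satisfies (3.3), and $f\nabla g=g\nabla f$. Consequently

$$\nabla\arctan\frac{g}{f+\varepsilon}=\frac{\varepsilon g}{(f+\varepsilon)^2+g^2}\,\frac{\nabla f}{f}\longrightarrow0\quad\text{in }L^2$$

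by dominated convergence. Thus $g/f$ is constant, which contradicts orthonormality. ∎

We can now check (i)–(v). The maps (3.2) are affine and uniformly bounded in the sense of (i). Each $T_i$ contracts $H$ by the factor $e^{-\tau/K}$ and maps $H$ into $V$ with a uniform bound, so the states $x_w$ are bounded in $V$.

The spectral theorem in the norm $\mathfrak a_0(v,v)^{1/2}$, together with Lemma 3.1, gives the rest of (ii) and (iii). Here $\rho=e^{-\tau\lambda_1}$ and $\varphi^*=(\cdot,\varphi)_H$. The outputs depend continuously on the coefficients, which gives (iv); an independent proof is contained in Lemma 5.1.

Finally, $\psi=\varphi^*$. By Lemma 3.1, $c\varphi>0$ and $\psi(x_{(0,1)})=(1-\rho)\langle b,\varphi\rangle/\lambda_1>0$. This gives (v).

### 3.2 Reduction to the Deterministic Inverse Problem

For $s\ge0$ and $f\in L^2(\Gamma)$, let $x\in V$ solve

$$s(x,v)_H+\mathfrak a_0(x,v)=\int_\Gamma fv,\qquad v\in V, \tag{3.4}$$

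and put $\Lambda(s)f=x|_\Gamma$. The *boundary response* of $q$ is the family $\mathcal R(q)=(\kappa\Lambda(s))_{s\ge0}$. It is encoded by countably many Borel functions of $q$, namely its matrix entries at rational $s$.

**Theorem 3.1.** *Under the assumptions of this section, suppose that either*

*(a) $\mathcal R$ is injective on $Q$, or*

*(b) $\kappa,b,c$ do not depend on $q$, and $b,c$ are given by densities on $\Gamma$.*

*Then two Borel probability measures on $Q$ have the same mean output if and only if they give $\mathcal R$ the same distribution. In case (a), this means that the measures are equal.*

*Proof.* We first show that $D$ determines $\mathcal R$. Let $T_w$ be the product of the operators $T_i$ prescribed by $w$. Then $D(w)=(T_w\varphi,\varphi)_H$. Suppose $q$ and $\tilde q$ have the same transmission coefficients.

Let $H_0$ be the closed span of the vectors $T_w\varphi$, and define $\tilde H_0$ likewise. The $T_i$ are self-adjoint, so each inner product $(T_w\varphi,T_{w'}\varphi)_H$ is a transmission coefficient. Hence $T_w\varphi\mapsto\tilde T_w\tilde\varphi$ extends to a unitary map $W:H_0\to\tilde H_0$ intertwining $T_i$ with $\tilde T_i$.

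The space $H_0$ reduces every $T_i$, and hence every $A_i$. Thus $V$ is the direct sum of $V_0=V\cap H_0$ and $V_1=V\cap H_0^\perp$, and this sum is orthogonal for every $\mathfrak a_i$. Moreover, $W$ maps $V_0$ onto $\tilde V_0$ and carries $\mathfrak a_i$ to $\tilde{\mathfrak a}_i$. Subtracting the forms with $i=0$ gives

$$\int_\Gamma\omega_ivv''=0,\qquad \kappa\int_\Gamma\omega_ivv'=\tilde\kappa\int_\Gamma\omega_i(Wv)(Wv') \tag{3.5}$$

for $v,v'\in V_0$ and $v''\in V_1$.

The profiles separate points, so they generate the Borel $\sigma$-algebra of $\Gamma$. A bounded operator on $L^2(\Gamma)$ that commutes with multiplication by every $\omega_i$ therefore commutes with all of $L^\infty(\Gamma)$. It is then itself a multiplication operator. We use this fact twice.

Let $S_0,S_1$ be the closures in $L^2(\Gamma)$ of the traces of $V_0,V_1$. Traces are dense and $\omega_1=1$, so the first identity in (3.5) gives $S_1=S_0^\perp$. The same identity shows that $S_0$ is invariant under each $\omega_i$. The projection onto $S_0$ is therefore multiplication by an indicator function. Since $S_0$ contains the positive function $\varphi|_\Gamma$, we get $S_0=L^2(\Gamma)$ and $S_1=\{0\}$. The same holds for $\tilde q$.

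By the second identity in (3.5), the map $\sqrt\kappa\,v|_\Gamma\mapsto\sqrt{\tilde\kappa}\,(Wv)|_\Gamma$ extends to a unitary operator on $L^2(\Gamma)$ commuting with every $\omega_i$. It is multiplication by a function with values $\pm1$. Since $W\varphi=\tilde\varphi$ and both traces are positive, it is the identity. Hence

$$\sqrt\kappa\,v|_\Gamma=\sqrt{\tilde\kappa}\,(Wv)|_\Gamma,\qquad v\in V_0. \tag{3.6}$$

Elements of $V_1$ have zero trace on $\Gamma$, so the solution $x$ of (3.4) lies in $V_0$. By (3.6), $Wx$ solves (3.4) for $\tilde q$, with datum $\sqrt{\tilde\kappa/\kappa}\,f$. Taking traces and using (3.6) again gives $\kappa\Lambda(s)f=\tilde\kappa\tilde\Lambda(s)f$. Thus $D$ determines $\mathcal R$.

Next, $\mathcal R$ determines the input-output map. This is immediate in case (a). In case (b), suppose $\Lambda=\tilde\Lambda$. A switched solution $x$ for $q$ solves the equation of regime $0$ with boundary flux $u(t)b-\kappa\omega_{i(t)}x|_\Gamma$. Apply the same flux to regime $0$ of $\tilde q$. By the Laplace transform, the two solutions have the same trace on $\Gamma$. The second solution therefore solves the switched problem for $\tilde q$, and the outputs agree.

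This proves (vi). By Lemma 2.2 and Blackwell's theorem, $\mathcal Y=\sigma(\mathcal R)$. Theorem 2.1 completes the proof. ∎

## 4. Diffusion with a Random Nonlinear Boundary Flux

Consider the transdermal model

$$\begin{aligned}
&x_t=(a(\eta)x_\eta)_\eta,\qquad 0<\eta<1,\qquad x(0,\cdot)=0,\\
&(ax_\eta)(t,0)=g(x(t,0)),\qquad (ax_\eta)(t,1)=\gamma u(t),\qquad y_j=x(j\tau,0).
\end{aligned} \tag{4.1}$$

The input is constant on each sampling interval, with values in $U=[0,1]\cap\mathbb Q$. Constant $a$ and $g(z)=z$ give Example 6.4 of [16].

Here the parameter is $q=(a,g,\gamma)\in L^1(0,1)\times C^3(\mathbb R)\times\mathbb R$, subject to

$$K^{-1}\le a,\ g',\ \gamma\le K,\qquad g(0)=0,\qquad |g''|\le K. \tag{4.2}$$

The slope of the flux law at the steady state for input $u$ is

$$h(u)=g'\big(g^{-1}(\gamma u)\big),\qquad 0\le u\le1 .$$

Let $Q$ be the set of all triples satisfying (4.2) for which $h$ is not constant. Equivalently, $g$ is not linear on the *operating range* $[0,g^{-1}(\gamma)]$. With the topology of locally uniform convergence of three derivatives on $C^3(\mathbb R)$, the set $Q$ is a Borel subset of a Polish space.

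**Theorem 4.1.** *Two Borel probability measures $\pi,\tilde\pi$ on $Q$ have the same mean output if and only if*

$$\mathbb E[\gamma f(a,h)\|\pi]=\mathbb E[\gamma f(a,h)\|\tilde\pi]$$

*for every bounded Borel function $f$ on $L^1(0,1)\times C[0,1]$. In particular:*

*(a) If $\gamma$ is a known constant, the mean output determines the joint distribution of $a$ and the restriction of $g$ to its operating range.*

*(b) If $g$ is a known function, the mean output determines the joint distribution of $(a,\gamma)$.*

Replacing $x$ by $x/\gamma$ and $g$ by $g(\gamma\,\cdot)/\gamma$ preserves $h$, and preserves (4.2) up to a change of $K$. Until the last step of the proof we use this normalized system, in which $\gamma=1$.

### 4.1 The Linearized Systems

We recall some Sturm–Liouville theory. Let $\chi(\eta;s)$ solve $(a\chi')'=s\chi$, with $\chi(1)=1$ and $(a\chi')(1)=0$. Put

$$P_0(s)=\chi(0;s),\qquad P_1(s)=-(a\chi')(0;s)=s\int_0^1\chi\,d\eta .$$

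These entire functions have order at most $1/2$ and simple real zeros. They satisfy $P_0(0)=1$, $P_1(0)=0$ and $P_1'(0)=1$. By Hadamard's theorem, each is determined by its zeros. Write the zeros of $P_0$ as $-\nu_k$, where $0<\nu_1<\nu_2<\cdots$.

For $h\in\mathbb R$, let $A_h$ be the operator of the form $\int_0^1a|v'|^2+hv(0)^2$. Its eigenvalues $\lambda_1(h)<\lambda_2(h)<\cdots$ are the negatives of the zeros of $\Delta=P_1+hP_0$. Its normalized eigenfunctions satisfy $\varphi_k(0)\ne0$, and we take $\varphi_1>0$ on $[0,1]$. The transfer functions from a flux at $0$ and a flux at $1$ to the value at $0$ are $P_0/\Delta$ and $1/\Delta$, respectively.

Each $\lambda_k$ is an increasing analytic diffeomorphism from $\mathbb R$ onto $(\nu_{k-1},\nu_k)$, where $\nu_0=-\infty$. Also $\lambda_1(0)=0$.

We use Krein's uniqueness theorem, which states that the Weyl function of a string determines its mass function [12]. In the coordinate $\int_0^\eta a^{-1}$, our equation describes a string with mass function $\eta$, a free right end, and Weyl function $P_0/P_1$. Hence $P_0/P_1$ determines $a$ almost everywhere.

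**Lemma 4.1.** *The normalized system satisfies (i)–(v) on $X=C[0,1]$, and its input-output map depends only on $(a,h)$.*

*For each $\bar u\in[0,1]$, Lemma 2.1 also applies to $F_{\bar u}$ about its steady state $\bar x$. Denote the resulting objects by $\bar\rho,\bar\varphi,\bar\ell$. Then $\bar\ell(x)f>0$ for every state $x$ and every nonzero $f\ge0$ in $X$.*

*Proof.* The Neumann semigroup is strongly continuous on $X$. For $t\le\tau$, its kernel satisfies $0\le G(t,\eta,\eta')\le C(K,\tau)t^{-1/2}$. On one sampling interval,

$$x(t)=e^{-tA_0}x(0)+\int_0^t\big[G(t-s,\cdot,1)u-G(t-s,\cdot,0)\,g(x(s,0))\big]ds .$$

Evaluation at $\eta=0$ gives a weakly singular Volterra equation in $C[0,\tau]$. It is a uniform contraction in an exponentially weighted norm. Since $g'$ is bounded and Lipschitz, $F_u(x)$ has a uniformly bounded and Lipschitz derivative in $(x,u)$. This gives (i).

The operator $F_u'(x)$ solves the linear problem with Robin coefficient $g'(x(t,0))\in[K^{-1},K]$. The comparison principle gives

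$$e^{-\tau A_K}f\le F_u'(x)f\le e^{-\tau A_{1/K}}f,\qquad f\ge0. \tag{4.3}$$

Hence solutions with the same input approach each other at a uniform exponential rate. By comparison again, solutions starting at $0$ lie between $0$ and the steady state $g^{-1}(1)+\int_0^\eta a^{-1}$. This proves (ii).

It also shows that only the values of $g$ on the operating range affect the output. These values are determined by $h$, because $g^{-1}(u)=\int_0^uh(u')^{-1}du'$.

At the steady state, $F_{\bar u}'(\bar x)=e^{-\tau A_{h(\bar u)}}$. This operator maps $L^2$ into $X$ with a uniform bound. Lemma 3.1 therefore gives (iii) at every steady state, with $\bar\varphi=\varphi_1$ and $\bar\varphi^*=(\cdot,\varphi_1)_{L^2}$. Assumption (iv) again follows from Lemma 5.1.

To prove positivity, put $L_j=F_{\bar u}'(F_{\bar u}^j(x))$. These positive operators converge geometrically to $F_{\bar u}'(\bar x)$. Since $\bar\varphi$ is bounded below,

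$$L_j\bar\varphi\ge\bar\rho(1-C\theta^j)\bar\varphi .$$

After normalization, $e^{-n\tau A_K}f$ converges uniformly to a strictly positive function. By (4.3), we can choose $n$ and $\varepsilon>0$ such that $C\theta^n<1$ and $L_{n-1}\cdots L_0f\ge\varepsilon\bar\varphi$. Then

$$\bar\ell(x)f\ge\varepsilon\bar\rho^{-n}\prod_{j\ge n}(1-C\theta^j)>0 .$$

Finally, $F_1(0)$ is nonnegative and nonzero, so $\psi(F_1(0))>0$. Together with $\varphi_1(0)>0$, this gives (v). ∎

The coefficient $D(w)$ is continuous in the entries of $w$. Its values on rational words thus determine its values on all words with entries in $[0,1]$, and we now allow such words.

**Lemma 4.2.** *For each $\bar u\in[0,1]$, the coefficients $D$ determine the coefficients*

$$\bar D(w)=\bar\ell(F_w(\bar x))F_w'(\bar x)\bar\varphi$$

*based at $\bar x$. In particular, they determine $\lambda_1(h(\bar u))$.*

*Proof.* The chain rule, Lemma 2.1 at $\bar x$, and the continuity of $\ell$ and $\bar\ell$ give

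$$\bar\rho^{-2n}D(\bar u^nw\bar u^n)\longrightarrow\big(\ell(\bar x)\bar\varphi\big)\,\bar D(w)\,\big(\bar\ell(0)\varphi\big).$$

The outer factors are positive by Lemma 4.1, and $\bar D(\emptyset)=1$. Hence

$$\bar D(w)=\lim_{n\to\infty}\frac{D(\bar u^nw\bar u^n)}{D(\bar u^{2n})}.$$

The last assertion follows from $\bar D(\bar u)=\bar\rho=e^{-\tau\lambda_1(h(\bar u))}$. ∎

### 4.2 Recovery of the Medium and the Flux Law

The second variation of $\bar D$ couples the slowest mode to all the others.

**Lemma 4.3.** *Fix $\bar u\in(0,1)$ and write $\lambda_k=\lambda_k(h(\bar u))$. The coefficients $D$ determine a set*

$$\Sigma(\bar u)\subset\{\lambda_k-\lambda_1:k\ge2\}\cup\{\lambda_k:k\ge1\}.$$

*If $h'(\bar u)\ne0$, this set contains $\lambda_k-\lambda_1$ for every $k\ge2$.*

*Proof.* Write $\bar y=g^{-1}(\bar u)$, $h=g'(\bar y)$, $g_2=g''(\bar y)$ and $g_3=g'''(\bar y)$. Then $h'(\bar u)=g_2/h$. Put $m_k=\varphi_k(0)^2>0$ and $\delta_k=\lambda_k-\lambda_1$, and define

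$$R(t)=\sum_{k\ge1}m_ke^{-\lambda_kt},\qquad R_0(t)=\sum_{k\ge2}m_ke^{-\delta_kt}.$$

Unmarked integrals below are over $(0,\infty)$, and $*$ denotes causal convolution. We have

$$\int R=1/h,\qquad e^{\lambda_1t}R(t)=m_1+R_0(t)\le C(1+t^{-1/2}).$$

Start at $\bar x$ and apply the input $\bar u+\varepsilon v(t)$. Here $v$ is constant on sampling intervals and vanishes for $t\ge j\tau$. Let $w_\varepsilon$ be the corresponding word of length $j$, and write $x(t,0)=\bar y+z(t)$. Then

$$z=\varepsilon\xi-R*\big(g(\bar y+z)-\bar u-hz\big), \tag{4.4}$$

where $\xi$ has Laplace transform $\hat v/\Delta$.

By comparison, $|z(t)|\le C|\varepsilon|e^{-\omega t}$ for some $\omega>0$. After decreasing $\omega$, (4.4) gives $z=\varepsilon\xi+O(\varepsilon^2e^{-\omega t})$. Integrating (4.4) gives

$$\int z=\varepsilon\int\xi-\frac{\varepsilon^2g_2}{2h}\int\xi^2+o(\varepsilon^2).$$

The perturbation $p=g'(\bar y+z)-h$ of the Robin coefficient therefore satisfies

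$$p=\varepsilon g_2\xi+O(\varepsilon^2e^{-\omega t}),\qquad \int p=\varepsilon g_2\int\xi-\varepsilon^2\alpha\int\xi^2+o(\varepsilon^2), \tag{4.5}$$

where $\alpha=(g_2^2/h-g_3)/2$.

Let $\zeta$ solve the equation linearized along this trajectory, with $\zeta(0)=\varphi_1$. Put $\phi(t)=e^{\lambda_1t}\zeta(t,0)/\varphi_1(0)$. Variation of constants gives

$$\phi=1-(m_1+R_0)*(p\phi),$$

$$\bar\rho^{-j}\bar D(w_\varepsilon)=\lim_{t\to\infty}e^{\lambda_1t}(\zeta(t),\varphi_1)_{L^2}=1-m_1\int p\phi .$$

The integral operator in the first equation has norm $O(\varepsilon)$ on $L^\infty(0,\infty)$. Hence $\phi=1-(m_1+R_0)*p+O(\varepsilon^2)$. Since $\int p\,(1*p)=\frac12(\int p)^2$, it follows that

$$\log\big(\bar\rho^{-j}\bar D(w_\varepsilon)\big)=-m_1\int p+m_1\int p\,(R_0*p)+O(\varepsilon^3).$$

By (4.5), the coefficient of $\varepsilon^2$ is the quadratic form

$$\mathcal Q(v)=m_1\Big(\alpha\int\xi^2+g_2^2\int\xi\,(R_0*\xi)\Big).$$

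By Lemma 4.2, this form is determined by $D$.

Let $\mathcal Q_n$ be the value of the associated symmetric bilinear form on the unit pulses over $[0,\tau)$ and $[n\tau,(n+1)\tau)$. Plancherel's theorem gives

$$\mathcal Q_n=\frac1{2\pi i}\int_{-i\infty}^{i\infty}e^{sn\tau}\Phi(s)\,ds,$$

where

$$\Phi(s)=m_1\,\frac{2\cosh s\tau-2}{s^2\,\Delta(s)\Delta(-s)}\Big(\alpha+g_2^2\sum_{k\ge2}\frac{m_k\delta_k}{\delta_k^2-s^2}\Big). \tag{4.6}$$

The function $\Phi$ is even and meromorphic, and its poles are real and nonzero. In each vertical strip it is $O(|s|^{-2})$ for $|\operatorname{Im}s|\ge1$. This follows from $\sum m_k/\lambda_k<\infty$ and from the fact that $|\Delta(s)|=h\prod_k|1+s/\lambda_k|$ increases with $|\operatorname{Im}s|$.

Let $\Sigma(\bar u)$ be the set of positive poles of $\Phi$. For any positive $L\notin\Sigma(\bar u)$, moving the contour gives

$$\mathcal Q_n=\sum_{\nu\in\Sigma(\bar u),\ \nu<L}p_\nu(n)e^{-\nu n\tau}+O(e^{-Ln\tau}),$$

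where each $p_\nu$ is a nonzero polynomial. Such an expansion with real exponents is unique, so the sequence $(\mathcal Q_n)$ determines $\Sigma(\bar u)$.

The stated inclusion is visible in (4.6). If $g_2\ne0$, the last factor has a pole at each $\delta_k$. The factor before it has no real zeros, so none of these poles is cancelled. ∎

*Proof of Theorem 4.1.* Suppose two normalized systems have the same coefficients $D$. Mark the objects belonging to the second with a tilde. By Lemma 4.2,

$$\lambda_1(h(u))=\tilde\lambda_1(\tilde h(u)),\qquad 0\le u\le1. \tag{4.7}$$

Since $h$ is not constant, $h'\neq0$ on some open interval. Differentiating (4.7) shows that $\tilde h'\ne0$ there as well. As $u$ ranges over this interval, the common value in (4.7) ranges over an open interval $I$.

Put $\Theta_k=\lambda_k\circ\lambda_1^{-1}$, and define $\tilde\Theta_k$ likewise. All these functions are analytic on $I_0=(-\infty,\min(\nu_1,\tilde\nu_1))$, which contains $I$ and $0$. Fix $k\ge2$. By Lemma 4.3, each $\lambda\in I$ satisfies one of the countably many equations

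$$\Theta_k(\lambda)=\tilde\Theta_j(\lambda)\quad(j\ge2),\qquad\qquad \Theta_k(\lambda)-\lambda=\tilde\Theta_j(\lambda)\quad(j\ge1).$$

One of them holds on an uncountable set, and hence on all of $I_0$. It cannot be of the second kind: as $\lambda\to-\infty$, its left side tends to $+\infty$, while its right side is bounded above.

Thus every $\Theta_k$ is some $\tilde\Theta_j$. The converse holds by symmetry. Both sequences are strictly ordered, so $\Theta_k=\tilde\Theta_k$ on $I_0$ for all $k$.

Evaluation at $\lambda=0$ shows that $P_1$ and $\tilde P_1$ have the same zeros. Letting $\lambda\to-\infty$ shows the same for $P_0$ and $\tilde P_0$. Hence $P_0/P_1=\tilde P_0/\tilde P_1$, and Krein's theorem gives $a=\tilde a$. Then (4.7) gives $h=\tilde h$.

So $D$ determines $(a,h)$, which determines the normalized input-output map by Lemma 4.1. Assumption (vi) follows. By Lemma 2.2 and Blackwell's theorem, $\mathcal Y=\sigma(a,h)$ for the normalized system. The original output is $\gamma$ times the normalized one. Theorem 2.1, applied to $\mu=\gamma(\pi-\tilde\pi)$, proves the equivalence.

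Part (a) follows from $g^{-1}(\gamma u)=\gamma\int_0^uh(u')^{-1}du'$.

For (b), suppose that gains $\gamma<\tilde\gamma$ give the same $h$. Then the continuous function $g'\circ g^{-1}$ on $[0,\tilde\gamma]$ is unchanged when its argument is multiplied by $\gamma/\tilde\gamma$. By iteration it is constant, which is excluded. Hence $h$ determines $\gamma$. By Blackwell's theorem, every bounded Borel function of $(a,\gamma)$ can be written as $\gamma f(a,h)$ with $f$ bounded and Borel. ∎

## 5. Approximation and Consistency

### 5.1 Galerkin Approximation

Consider the system of Section 3, or that of Section 4 with $H=L^2(0,1)$ and $V=H^1(0,1)$. Let $V^N\subset V$ be closed subspaces such that $\operatorname{dist}_V(v,V^N)\to0$ for each $v\in V$. Let $y^N(w;q)$ be the output of the Galerkin equations in $V^N$. The next lemma uses standard energy arguments. Taking $V^N=V$ gives the continuity used earlier.

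**Lemma 5.1.** *The outputs $y^N(w;q)$ are bounded uniformly in $N$, $w$ and $q$. If the coefficients of $q^N$ converge to those of $q$ in the spaces specified above, then $y^N(w;q^N)\to y(w;q)$ for every $w$.*

*Proof.* On a sampling interval, the state follows the gradient flow in $H$ of

$$\mathcal E(v)=\tfrac12\mathfrak a_i(v,v)-u\langle b,v\rangle\qquad\text{or}\qquad \mathcal E(v)=\tfrac12\int_0^1a|v'|^2+\int_0^{v(0)}g-\gamma uv(1).$$

In both cases $\mathcal E':V\to V^*$ is uniformly Lipschitz and strongly monotone, and $\mathcal E'(0)$ is bounded. Along the flow, the energy is nonincreasing and is continuous for positive times [5].

Testing with the Galerkin solution $x^N$ bounds it in $H$ for all time, and in $L^2(V)$ on each sampling interval. Since the energy decreases, the $V$ norm at the end of each interval is bounded. This proves the first assertion.

Let $\mathcal E_N$ be the energy for $q^N$. For each fixed $v$, dominated convergence gives $\mathcal E_N(v)\to\mathcal E(v)$, and $\mathcal E_N'(v)\to\mathcal E'(v)$ in $V^*$. Suppose $x^N(0)\to x(0)$ in $H$, and hold the input fixed on $[0,2\tau]$. Choose $z^N\in C^1([0,2\tau];V^N)$ with $z^N\to x$ in $L^2(V)$ and $\dot z^N\to\dot x$ in $L^2(V^*)$.

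The residual $\dot z^N+\mathcal E_N'(z^N)$ tends to zero in $L^2(V^*)$. Testing the error equation with $x^N-z^N$ gives $x^N\to x$ in $C(H)\cap L^2(V)$. The monotone functions $\mathcal E_N(x^N(t))$ thus converge in measure to $\mathcal E(x(t))$. They therefore converge at the continuity point $t=\tau$.

At that time $x^N\rightharpoonup x$ in $V$, and strong convexity gives

$$C^{-1}\|x^N-x\|_V^2\le\mathcal E_N(x^N)-\mathcal E_N(x)-\langle\mathcal E_N'(x),x^N-x\rangle\longrightarrow0 .$$

Induction on the length of $w$ finishes the proof. ∎

### 5.2 The Estimation Problem

Now restrict $Q$ to a compact metric space on which the coefficients depend continuously, and take each $V^N$ finite dimensional. Let $\mathcal P$ be the space of probability measures on $Q$ with the Prohorov metric.

The data are i.i.d. pairs $(w_i,Y_i)$. We assume that every word $w$ has probability $p(w)>0$, that $Y_i$ is integrable, and that its conditional mean given $w_i$ is $\mathbb E[y(w_i)\|\pi_0]$.

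This includes noisy observations of the population mean, as in [16]. It also includes the case $Y_i=y(w_i;q_i)+\varepsilon_i$, with $q_i\sim\pi_0$ and centered noise both independent of $w_i$. In that case each subject contributes just one number.

Let $\mathcal P^N\subset\mathcal P$ be nonempty closed sets with $\operatorname{dist}(\pi_0,\mathcal P^N)\to0$. For example, they may consist of the measures on increasingly fine finite nets. Let $\hat\pi_{m,N}$ be any minimizer over $\mathcal P^N$ of

$$J_{m,N}(\pi)=\frac1m\sum_{i=1}^m\big(Y_i-\mathbb E[y^N(w_i)\|\pi]\big)^2 .$$

Minimizers exist by compactness and continuity.

**Theorem 5.1.** *In this setting, suppose we are in case (a) of Theorem 3.1 or case (b) of Theorem 4.1. Alternatively, suppose we are in case (a) of Theorem 4.1 and $q\mapsto(a,h)$ is injective. Then, almost surely, $\hat\pi_{m,N}\to\pi_0$ in the Prohorov metric as $m,N\to\infty$. No relation between $m$ and $N$ is required.*

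*Proof.* Put $p_m(w)=m^{-1}\sum_i1_{\{w_i=w\}}$ and $s_m(w)=m^{-1}\sum_iY_i1_{\{w_i=w\}}$. By the strong law of large numbers in $\ell^1$, these sequences converge almost surely in $\ell^1$ to $p(w)$ and $p(w)\mathbb E[y(w)\|\pi_0]$.

Up to a term independent of $\pi$, the criterion $J_{m,N}(\pi)$ equals

$$\sum_w\Big(p_m(w)\,\mathbb E[y^N(w)\|\pi]^2-2s_m(w)\,\mathbb E[y^N(w)\|\pi]\Big).$$

By Lemma 5.1 and compactness, $y^N(w)\to y(w)$ uniformly on $Q$ for each $w$, and these functions have a common bound. Up to an additive constant, the sum therefore converges uniformly on $\mathcal P$ to

$$J(\pi)=\sum_wp(w)\big(\mathbb E[y(w)\|\pi]-\mathbb E[y(w)\|\pi_0]\big)^2 .$$

The function $J$ is continuous. By Theorem 3.1 or 4.1, it vanishes only at $\pi_0$. Comparing $\hat\pi_{m,N}$ with elements of $\mathcal P^N$ that tend to $\pi_0$ gives $J(\hat\pi_{m,N})\to0$. Compactness of $\mathcal P$ completes the proof. ∎

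## 6. Examples and Counterexamples

### 6.1 Examples 6.1, 6.2 and 6.3; Identifiable Populations

**Example 6.1 (two unknown evaporation rates).** In Section 3 take $\Omega=(0,1)$, $\Gamma=\{0\}$ and $\sigma=0$. Let the input be a flux at $1$, where there is no Robin term, and let the output be the value at $0$. The evaporation coefficient at $0$ switches between $\beta$ and $\beta+\kappa$, with $\beta$ uniformly positive. Then

$$\frac1{\kappa\Lambda(s)}=\frac{\beta+P_1(s)/P_0(s)}{\kappa}=\frac{\beta+s+O(s^2)}{\kappa}.$$

This function determines $\kappa$, $\beta$ and $P_0/P_1$, and hence $a$. By Theorem 3.1 and Corollary 2.1, one mean record determines the joint distribution of $(a(\cdot),\beta,\kappa)$.

**Example 6.2 (random conductivities in several dimensions).** Take $\Gamma=\partial\Omega$, $\sigma=0$, $\beta=\kappa=1$ and scalar $a$, with any fixed admissible $b$ and $c$. Then $\Lambda(0)$ determines the Dirichlet-to-Neumann map.

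That map determines a measurable conductivity with positive upper and lower bounds when $d=2$ and $\Omega$ is simply connected [2]. It determines a positive Lipschitz conductivity when $d\ge3$ [6]. In either class, with $K^{-1}\le a\le K$, one scalar switched mean record determines the distribution of the random field $a$.

**Example 6.3 (a saturating sensor).** In (4.1) take $\gamma=1$, and let $g(z)=k_1z/(k_2+z)$ on the operating range. Let $(k_1,k_2)$ lie in a compact subset of $(1,\infty)\times(0,\infty)$, and extend $g$ outside the operating range so that (4.2) holds. By Theorem 4.1(a), the mean output determines the joint distribution of $(a(\cdot),k_1,k_2)$, without switching.

### 6.2 Examples 6.4 and 6.5; A Fixed Linear Boundary Condition

**Example 6.4 (one regime is not enough).** Consider $x_t=(ax_\eta)_\eta-x$ on $(0,1)$. There is no flux at $1$, the input is a flux at $0$, and the output is the value at $0$. With $z=\sqrt{s+1}$, solving the equation layer by layer gives the following transfer functions.

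| Diffusivity | Transfer function |
|---|---|
| $a\equiv1$ | $z^{-1}\coth z$ |
| $a\equiv1/4$ | $z^{-1}(\coth z+\tanh z)$ |
| $a=4/9$ on $(0,2/3)$ and $a=1/9$ on $(2/3,1)$ | $z^{-1}(\coth z+\tfrac12\tanh z)$ |

The third is the average of the first two. By Krein's theorem, each medium is determined by its own transfer function. Yet the equal mixture of the first two cannot be distinguished from the third by any input. By Theorem 3.1, switching to a second Robin coefficient at $0$ does distinguish them.

**Example 6.5 (linear flux laws must be excluded).** We use the following consequence of the Gelfand–Levitan characterization of spectral data [10, Section 1.5]. Any strictly increasing sequence that agrees with $1+(k-1)^2$ for all large $k$ is the spectrum of an operator $-d^2/d\xi^2+\mathcal V$ on $(0,\pi)$, with real $\mathcal V\in L^2$ and Robin conditions at both ends.

Choose $\lambda_1$ from three values in $(0,1)$ and $\lambda_2$ from two values in $(1,2)$. Put $\lambda_k=1+(k-1)^2$ for $k\ge3$. This gives six positive operators.

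For each operator, let $\chi$ be a nonzero solution at eigenvalue parameter zero that satisfies the right boundary condition. Positivity of the operator implies that $\chi$ has no zero on $[0,\pi]$. Normalize it by $\int_0^\pi\chi^2=1$. Divide the unknown by $\chi$, and set $\eta=\int_0^\xi\chi^2$ and $a=\chi^4$. The operator becomes $A_h$ for some $h>0$.

We obtain six systems (4.1) with $g(z)=hz$ and $\gamma=1$, all satisfying (4.2) for large $K$. Their transfer functions

$$h^{-1}\prod_{k\ge1}(1+s/\lambda_k)^{-1}$$

are distinct. After the common factors with $k\ge3$ are removed, they are rational functions with simple poles among five fixed points, and are $O(s^{-2})$ at infinity. Such functions form a space of dimension four.

The six transfer functions therefore satisfy a nontrivial linear relation whose coefficients sum to zero. Its positive and negative parts, once normalized, are probability measures with disjoint supports and the same mean output.

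## 7. Concluding Remarks

For the models of Sections 3 and 4, the uniqueness assumption behind population fitting can be replaced by conditions on the experiment and the boundary law. In the identifiable cases, the mean determines the distribution of every individual response to the admitted inputs, and so determines the credible bands for those responses.

The results are qualitative. They use uniform bounds on the coefficients and words of unbounded length, and they give no rate of convergence. The nonlinear application is one dimensional; extending it requires verifying the deterministic condition (vi) for other equations. We also do not know whether two regimes suffice in Theorem 3.1 when $d\ge2$.

## References

[1] A. Agrachev, Yu. Baryshnikov and A. Sarychev, Ensemble controllability by Lie algebraic methods, *ESAIM Control Optim. Calc. Var.* 22 (2016), 921–938.

[2] K. Astala and L. Päivärinta, Calderón's inverse conductivity problem in the plane, *Ann. of Math.* 163 (2006), 265–299.

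[3] H. T. Banks, K. B. Flores, I. G. Rosen, E. M. Rutter, M. Sirlanci and W. C. Thompson, The Prohorov metric framework and aggregate data inverse problems for random PDEs, *Commun. Appl. Anal.* 22 (2018), 415–446.

[4] D. Blackwell, On a class of probability spaces, *Proc. Third Berkeley Symp. Math. Statist. Probab.*, vol. 2 (1956), 1–6.

[5] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[6] P. Caro and K. M. Rogers, Global uniqueness for the Calderón problem with Lipschitz conductivities, *Forum Math. Pi* 4 (2016), e2.

[7] C. I. Cârstea, A note on several inverse problems with generally random coefficients, arXiv:2605.20004 (2026).

[8] X. Chen, Ensemble observability of Bloch equations with unknown population density, *Automatica* 119 (2020), 109057.

[9] X. Chen, Controllability issues of linear ensemble systems over multidimensional parameterization spaces, *SIAM J. Control Optim.* 61 (2023); arXiv:2003.04529.

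[10] G. Freiling and V. Yurko, *Inverse Sturm–Liouville Problems and Their Applications*, Nova Science, 2001.

[11] I. Kaplansky, The structure of certain operator algebras, *Trans. Amer. Math. Soc.* 70 (1951), 219–255.

[12] S. Kotani and S. Watanabe, Krein's spectral theory of strings and generalized diffusion processes, in *Functional Analysis in Markov Processes*, Lecture Notes in Math. 923, Springer, 1982, 235–259.

[13] Y. Kurylev, M. Lassas and G. Uhlmann, Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations, *Invent. Math.* 212 (2018), 781–857.

[14] J.-S. Li and N. Khaneja, Ensemble control of Bloch equations, *IEEE Trans. Automat. Control* 54 (2009), 528–536.

[15] A. Mauroy, I. Mezić and J. Moehlis, Isostables, isochrons, and Koopman spectrum for the action–angle representation of stable fixed point dynamics, *Physica D* 261 (2013), 19–30.

[16] M. Sirlanci, S. E. Luczak and I. G. Rosen, Estimation of the distribution of random parameters in discrete time abstract parabolic systems with unbounded input and output: approximation and convergence, arXiv:1807.04904 (2018).

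[17] H. J. Sussmann, Single-input observability of continuous-time systems, *Math. Systems Theory* 12 (1979), 371–393.

[18] H. Teicher, Identifiability of finite mixtures, *Ann. Math. Statist.* 34 (1963), 1265–1269.
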